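# Distributionally robust insurance under the Wasserstein distance with non-concave distortions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a decision maker who buys insurance to minimize her worst-case distortion risk measure over a $p$-Wasserstein ball. Boonen and Jiang (2025) derived the worst-case distribution for concave distortions, integer $p$ and bounded losses, and left non-concave distortions open. We solve their max–min problem for every right-continuous distortion, every real $p\ge1$, and bounded or unbounded losses, provided that full insurance has a finite premium. For a given benchmark, we show that the minimax equality holds for all radii and pricing measures if and only if, on the relevant range, the distortion takes at most two values or is concave after an explicit change of variable. In both cases we give an optimal indemnity explicitly. For $p>1$, bounded losses and small radii, the same indemnity formula is optimal under regularity conditions that admit inverse-S-shaped distortions. For bounded losses and an arbitrary distortion, a linear program of size $O(n^4)$ gives a contract within $O(1/n)$ of the optimal value, while computing that value exactly is NP-hard.

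**Keywords:** Optimal insurance, non-concave distortion, Wasserstein distance, saddle point, Range Value-at-Risk.

**JEL code:** C61, G22.

## 1 Introduction

A buyer of insurance decides how much of each layer of her loss to cede. Suppose that this decision maker (DM) knows the loss distribution and uses a distortion risk measure. She then cedes a layer when its distorted probability exceeds its price (Assa, 2015; Zhuang et al., 2016). This rule does not need a concave distortion. It applies to Range Value-at-Risk (RVaR), to GlueVaR (Belles-Sampera et al., 2014), and to inverse-S-shaped probability weighting (Prelec, 1998).

When the distribution is uncertain, the DM may minimize her largest risk over a set of models. The literature has used finite sets (Asimit et al., 2017), sets with prescribed moments (Liu and Mao, 2022), and balls around a benchmark (Birghila and Pflug, 2019; Boonen and Jiang, 2024). Cai et al. (2024) treat stop-loss and limited losses under Wasserstein and moment constraints.

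The closest work to ours is Boonen and Jiang (2025), who allow all incentive-compatible contracts and a $p$-Wasserstein ball. For a concave distortion, they exchange the infimum and the supremum, and their Theorems 3.1 and 3.2 solve the resulting max–min problem. They name non-concave distortions as an open direction. Jiang et al. (2026) extend the analysis to Bregman–Wasserstein balls, for Value-at-Risk (VaR) and for concave distortions. Liu, Wang and Wang (2026) and Liu, Vanduffel and Bernard (2026) compute worst-case values for general non-concave distortions. Their objectives are linear in the quantile function of the loss, which is no longer so once a nonlinear indemnity is deducted.

This paper makes three contributions. First, we extend the worst-case distribution of Boonen and Jiang (2025) to all right-continuous distortions, real $p\geq1$ and unbounded losses (Theorem 3.1). Second, we determine exactly which distortions give a saddle point for all radii and prices, and we construct the optimal indemnity for them (Theorems 3.2 and 3.3). This adds to their result even for concave distortions: they leave coverage free on layers of zero net price, and an arbitrary choice there can be suboptimal. Under regularity conditions, with $p>1$ and bounded losses, our contract is also optimal for inverse-S-shaped distortions when the radius is small (Theorem 3.4). Third, for bounded losses, we solve the insurance problem to any prescribed accuracy for every distortion and radius (Theorem 3.5). We do not obtain a closed form when there is no saddle point, and we show that exact solution is NP-hard in general (Theorem 3.6).

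The pointwise Lagrangian approach comes from Boonen and Jiang (2024, 2025), and one-dimensional duals are standard for Wasserstein balls (Blanchet and Murthy, 2019). We replace concavity by the monotone comparative statics of Topkis (1978). The necessity part of Theorem 3.3 adapts an idea of Debreu and Koopmans (1982).

Section 2 formulates the problem, and Section 3 states the results. Section 4 works out an RVaR example, and Section 5 concludes. The proofs are in the appendices.

## 2 Distortion risk measures and problem formulation

We write $\wedge$ and $\vee$ for minimum and maximum, and $(x)_+=x\vee0$. "Increasing" and "decreasing" are meant in the weak sense.

### 2.1 Distortion risk measures

A distortion is an increasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For $Z\ge0$,
$$\rho_g^P(Z)=\int_0^\infty g(P(Z>z))\,dz.$$
The loss $X$ is real-valued with $0\le X\le M$, where $M\in(0,\infty]$. Its survival and quantile functions under $P$ are $S_P$ and $F_P^{-1}$. We identify a decreasing function with its right-continuous version, and survival functions vanish from $M$ on.

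### 2.2 Problem formulation

Let $\mathcal I$ be the set of increasing 1-Lipschitz indemnity functions with $I(0)=0$. The premium is $\pi(I)=(1+\theta)\mathbb E^{\mathbb Q}[I(X)]$, where $\theta\ge0$ and $\mathbb E^{\mathbb Q}[X]<\infty$. Put $k=(1+\theta)S_{\mathbb Q}$. The marginal indemnity representation gives $\rho_g^P(X-I(X)+\pi(I))=J(I,S_P)$, where
$$J(I,S)=\int_0^M\big\{(1-I'(x))\,g(S(x))+I'(x)\,k(x)\big\}\,dx.\tag{2.1}$$

Fix a benchmark $\mathbb B$, a real $p\ge1$ and $\epsilon>0$. The DM considers all $P$ with
$$W_p^p(P,\mathbb B)=\int_0^1|F_P^{-1}(t)-F_{\mathbb B}^{-1}(t)|^p\,dt\le\epsilon.$$
Replacing $S_P$ by $S_P\vee S_{\mathbb B}$ neither raises this distance nor lowers $J$. We therefore work with the set $\mathcal S_\epsilon$ of survival functions in the ball that dominate $S_{\mathbb B}$.

**Problem 1.** *With $\overline J(I)=\sup_{S\in\mathcal S_\epsilon}J(I,S)$, find $V=\inf_{I\in\mathcal I}\overline J(I)$ and a minimizer.*

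The associated max–min problem is
$$\underline V=\sup_{S\in\mathcal S_\epsilon}\inf_{I\in\mathcal I}J(I,S)=\sup_{S\in\mathcal S_\epsilon}\int_0^Mg(S(x))\wedge k(x)\,dx.\tag{2.2}$$
As in Boonen and Jiang (2025), we call its solution the worst-case distribution. We always have $\underline V\le V\le\int_0^Mk$.

A pair $(I^*,S^*)$ is a *saddle point* if $J(I^*,S)\le J(I^*,S^*)\le J(I,S^*)$ for all $I\in\mathcal I$ and $S\in\mathcal S_\epsilon$. In that case $V=\underline V$ and $I^*$ solves Problem 1. If $V>\underline V$, a solution of (2.2) need not be a worst case for the optimal contract.

## 3 The worst-case distribution and the optimal indemnity function

### 3.1 The worst-case distribution

Let $b(u)=\inf\{x\ge0:S_{\mathbb B}(x)\le u\}$ and $D_x=[S_{\mathbb B}(x),1]$. With $0^0=1$, define
$$w(x,u)=p\,(x-b(u))_+^{p-1}\mathbb 1_{\{b(u)\le x\}},\qquad c(x,s)=\int_0^sw(x,u)\,du,$$
$$\mathcal C(S)=\int_0^Mc(x,S(x))\,dx.$$
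The function $w$ increases in both arguments. Hence $c(x,\cdot)$ is continuous, increasing and convex. It vanishes on $[0,S_{\mathbb B}(x)]$, and it is strictly increasing on $D_x$ whenever $x$ is not an atom of $\mathbb B$.

**Lemma 3.1.** *Let $S:[0,M)\to[0,1]$ be decreasing with $S\ge S_{\mathbb B}$. If $S=S_P$, then $\mathcal C(S)=W_p^p(P,\mathbb B)$. Moreover, $S\in\mathcal S_\epsilon$ if and only if $\mathcal C(S)\le\epsilon$.*

This replaces the binomial expansion in Boonen and Jiang (2025), which needs an integer $p$.

**Lemma 3.2.** *Replacing $g$ in (2.1) by its right-continuous version changes neither $\underline V$ nor $\overline J(I)$, for any $I\in\mathcal I$.*

Liu, Vanduffel and Bernard (2026) prove a similar invariance for an uninsured loss. **From now on, $g$ is right-continuous.** The replacement may make $g(0)$ positive, and the proofs allow this.

For $\beta\ge0$, let
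$$H_\beta(x,s)=g(s)\wedge k(x)-\beta c(x,s),\qquad h_\beta(x)=\max_{s\in D_x}H_\beta(x,s),$$
$$\Phi(\beta)=\beta\epsilon+\int_0^Mh_\beta(x)\,dx.$$
Since $g$ is upper semicontinuous, $H_\beta(x,\cdot)$ has a smallest maximizer $S_\beta^-(x)$ and a largest maximizer $S_\beta^+(x)$ on $D_x$.

**Theorem 3.1.** *The convex function $\Phi$ has a minimizer $\beta^*\ge0$, and $\underline V=\Phi(\beta^*)$. There is a $z\in[0,M]$, with $z=0$ if $\beta^*=0$, such that*
$$S^*=S_{\beta^*}^+\mathbb 1_{[0,z)}+S_{\beta^*}^-\mathbb 1_{[z,M)}\tag{3.1}$$
*belongs to $\mathcal S_\epsilon$ and satisfies $\beta^*(\epsilon-\mathcal C(S^*))=0$. This $S^*$ solves (2.2). If $p>1$ and $\beta^*>0$, then $S_{\beta^*}^+=S_{\beta^*}^-$ almost everywhere, and $S^*$ is the only solution in $\mathcal S_\epsilon$.*

For continuous concave $g$, integer $p$ and $M<\infty$, the functions $S_\beta^-$ are those of Theorems 3.1 and 3.2 in Boonen and Jiang (2025), with the multiplier rescaled by $p$. Their first-order condition is replaced here by a global maximization in one variable.

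### 3.2 The structure of the indemnity function

A best reply to $S^*$ need not solve Problem 1. Take $g(s)=s$, $M=\epsilon=1$, $\theta>0$, and $\mathbb B=\mathbb Q$ uniform on $[0,1]$. Then $S^*=k\wedge1$, and $I=0$ is a best reply. The ball contains the point mass at 1, so $\overline J(0)=1$. Ceding the layers with $k\le1$, however, guarantees a risk of at most $\int_0^1k\wedge1<1$. Thus the tie-breaking function $\gamma$ in Lemma 3.1 of Boonen and Jiang (2025) cannot be chosen freely when solving Problem 1.

To choose it, define for a marginal retention $r\in[0,1]$
$$\psi_\beta(x,r)=(1-r)k(x)+\max_{s\in D_x}\{rg(s)-\beta c(x,s)\},$$
$$\Delta_\beta(x)=\min_{r\in[0,1]}\psi_\beta(x,r)-h_\beta(x)\ \ge0.$$
Let $r^*(x)$ be the smallest minimizer of the continuous convex function $\psi_{\beta^*}(x,\cdot)$, and put
$$I^*(x)=\int_0^x(1-r^*(t))\,dt.\tag{3.2}$$

**Theorem 3.2.** *We have*
$$\underline V\le V\le\overline J(I^*)\le\underline V+\int_0^M\Delta_{\beta^*}(x)\,dx.$$
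*If $\Delta_{\beta^*}=0$ almost everywhere, then $(I^*,S^*)$ is a saddle point and, almost everywhere,*
$$I^{*\prime}=\mathbb 1_{\{g(S^*)>k\}}+\gamma^*\,\mathbb 1_{\{g(S^*)=k\}},$$
*where, with $\sup\emptyset=0$,*
$$\gamma^*(x)=1-\sup_{s\in D_x:\ g(s)<k(x)}\frac{\beta^*\,[c(x,S^*(x))-c(x,s)]}{k(x)-g(s)}.\tag{3.3}$$
*If in addition $S^*(x)$ is interior to $D_x$, and at $S^*(x)$ the function $b$ is continuous and $g$ has a positive derivative, then (3.3) equals*
$$1-\frac{\beta^*p\,\big(x-b(S^*(x))\big)^{p-1}}{g'(S^*(x))}.\tag{3.4}$$

Since $\psi_0(x,r)=(1-r)k(x)+r$ and $h_0=k\wedge1$, we have $\Delta_0=0$. So when $\beta^*=0$, the stop-loss contract that cedes the layers with $k\le1$ is optimal for every $g$.

We next characterize when the minimax equality holds for all radii and prices. Let $s_0=\mathbb B(X=M)$, which is zero if $M=\infty$. For $s\in[s_0,1]$, define
$$\Lambda(s)=\begin{cases}\displaystyle\int_{s_0}^s(M-b(u))^{p-1}\,du,&M<\infty,\\[2mm] s,&M=\infty.\end{cases}$$
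This function is continuous, strictly increasing and convex.

**Theorem 3.3.** *Fix $g$, $\mathbb B$, $p$, $M$ and $\theta$. Then $V=\underline V$ for every $\epsilon>0$ and every $\mathbb Q$ with finite mean if and only if at least one of the following holds:*

*(i) $g\circ\Lambda^{-1}$ is concave on $[0,\Lambda(1)]$;*

*(ii) $g$ takes at most two values on $[s_0,1]$.*

*Under (i), $\Delta_{\beta^*}=0$ almost everywhere, so (3.1) and (3.2) form a saddle point.*

*Under (ii), let*
$$\alpha=\min\{s\ge s_0:g(s)=1\},\qquad v=\sup\Big\{t\le M:\int_0^tc(x,\alpha)\,dx\le\epsilon\Big\}.$$
*Then $\bar S=S_{\mathbb B}\vee\alpha\mathbb 1_{[0,v)}$ and the contract with $I'=\mathbb 1_{\{g(\bar S)>k\}}$ form a saddle point.*

*If both conditions fail, then $V>\underline V$ for some $\epsilon>0$ and some $\mathbb Q$ with at most four atoms.*

Condition (ii) is essentially VaR, for which solutions of this type are known (Liu et al., 2022; Jiang et al., 2026). Every concave $g$ satisfies (i). If $M=\infty$, or if $p=1$ and $s_0=0$, then (i) is exactly concavity.

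For $p>1$ and bounded losses, (i) can be strictly weaker. With a uniform benchmark on $[0,M]$, it says that $t\mapsto g(t^{1/p})$ is concave. It then admits the convex distortions $s^q$ with $1<q\le p$, and the S-shaped distortion $3s^2-2s^3$ when $p\ge2$.

For small radii, conditions on $g$ are needed only near the levels at which the DM is indifferent under the benchmark.

**Theorem 3.4.** *Let $p>1$ and $M<\infty$. Suppose that $\mathbb B$ has a bounded density and support $[0,M]$, and that $k$ is continuous on $[0,M]$. With $g(0-)=0$, let*
$$Z=\{S_{\mathbb B}(x):x\in[0,M],\ g(S_{\mathbb B}(x)-)\le k(x)\le g(S_{\mathbb B}(x))\}.$$
*Suppose that each point of $Z$ has a neighbourhood in $[0,1]$ on which $g$ is concave or has a strictly positive Lipschitz derivative. Then there is an $\epsilon_0>0$ such that, for every $\epsilon<\epsilon_0$, $\Delta_{\beta^*}=0$ and (3.1) and (3.2) form a saddle point.*

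If $\theta>0$ and $\mathbb Q$ is atomless, then $1\notin Z$. The condition on $g$ then holds for Prelec's distortion $g(s)=\exp(-(-\ln s)^a)$ with $0<a<1$. It also holds for any GlueVaR distortion whose two breakpoints lie outside $Z$.

### 3.3 Arbitrary distortions and radii

By Theorem 3.3, Problem 1 cannot in general be solved through (2.2). The next result does not use a saddle point.

Let $M<\infty$, $n\ge1$ and $\ell=M/n$. For $1\le j\le n$ and $0\le i\le n$, define
$$E_j=[(j-1)\ell,j\ell),\qquad k_j=k(j\ell-),$$
$$\sigma_i=\min\{s\in[0,1]:g(s)\ge i/n\},\qquad m_{ji}=\Big\lceil\frac{n^2}{\epsilon}\int_{E_j}c(x,\sigma_i)\,dx\Big\rceil.$$
Consider the following linear program in $r\in[0,1]^n$ and real variables $U_{j,i,e}$, where $e\in\{0,\dots,n^2\}$ and $U_{n+1,i,e}=0$:
$$\begin{cases}\displaystyle\min\ U_{1,n,n^2}+\ell\sum_{j=1}^n(1-r_j)k_j,\\ \text{s.t. }\ U_{j,i,e}\ge U_{j,i-1,e}&\text{for }i\ge1,\\ \phantom{\text{s.t. }}\ U_{j,i,e}\ge\ell r_j\,i/n+U_{j+1,i,e-m_{ji}}&\text{for }e\ge m_{ji}.\end{cases}\tag{3.5}$$
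It has $O(n^4)$ variables and constraints. It combines knapsack-type rounding (Ibarra and Kim, 1975) with the linear formulation of a dynamic program (Martin et al., 1990). Behnezhad et al. (2017) use such a formulation for Blotto games.

**Theorem 3.5.** *Let $M<\infty$. Let $V_n$ be the value of (3.5), let $r$ be optimal there, and define $I_n\in\mathcal I$ by $I_n'=1-r_j$ on $E_j$. For all $g$, $\mathbb B$, $\mathbb Q$, $p\ge1$ and $\epsilon>0$,*
$$V_n\le V\le\overline J(I_n)\le V_n+\frac{(4+\theta)M}{n}.$$
*The sequence $(I_n)$ has uniform limit points, and each of them solves Problem 1.*

**Theorem 3.6.** *Fix $p\ge1$. It is NP-hard to decide whether full insurance solves Problem 1, even when $\theta=0$, $g$ is a step function, $\mathbb B$ and $\mathbb Q$ have finite support, and these data, $M$ and $\epsilon$ are rational. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $V$ within $\delta$ in time polynomial in the input length and $\log(1/\delta)$.*

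## 4 A concrete example when $\rho_g^P$ is RVaR

Let $M=1$ and $p=2$, and let $\mathbb B=\mathbb Q$ be uniform on $[0,1]$. Take the non-concave distortion
$$g(s)=\frac{(s-a)_+}{\omega}\wedge1,\qquad a,\omega>0,\quad(1+\theta)(a+\omega)<1.$$
Write $t=1-x$ and $\kappa=(1+\theta)\omega<1$. Then $k(x)=(1+\theta)t$, and $c(x,s)=(s-t)^2$ on $D_x=[t,1]$.

Put $d_0=2a\kappa/(1+\kappa)$, and suppose that $\epsilon\le d_0^3/(3(1-\kappa))$. The equation
$$\epsilon=\frac{d^2}{1-\kappa}\Big(a\kappa-\frac{1+3\kappa}{6}\,d\Big)\tag{4.1}$$
has exactly one root $d\in(0,d_0]$, because its right-hand side increases strictly on $[0,d_0]$ from zero to that bound. Set
$$t_0=\frac1{1+\theta},\qquad t_1=\frac a{1-\kappa},\qquad t_2=\frac{a-d}{1-\kappa},\qquad t_3=a-\frac d2.$$
Then $0<t_3\le t_2<t_1<a+\omega<t_0$. We claim that the following pair is a saddle point.

| Range of $t=1-x$ | $S^*(x)$ | $I^{*\prime}(x)$ |
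|---|---|---|
| $(t_0,1)$ | $t$ | $0$ |
| $(t_1,t_0)$ | $t$ | $1$ |
| $(t_2,t_1)$ | $a+\kappa t$ | $(t-t_2)/(t_1-t_2)$ |
| $(t_3,t_2)$ | $t+d$ | $0$ |
| $(0,t_3)$ | $t$ | $0$ |

We have $g(S^*)\ge k$ in the second row, $g(S^*)=k$ in the third, and $g(S^*)\le k$ in the others. So $I^*$ is a best reply to $S^*$. By (4.1), $\mathcal C(S^*)=d^2(t_1-t_2)/3+d^2(t_2-t_3)=\epsilon$.

Let $\beta=1/(2\omega d)$ and $r=1-I^{*\prime}(x)$. We check that $S^*(x)$ maximizes $rg(s)-\beta(s-t)^2$ on $D_x$. This is immediate in the first two rows. In the others, $g(s)\le(s-a)_+/\omega$ with equality at $S^*(x)$, so it suffices to maximize $r(s-a)_+-(s-t)^2/(2d)$. A maximizer is $t+rd$ if $t+rd/2\ge a$, and $t$ otherwise. The inequality holds in the third and fourth rows, where $S^*=t+rd$, and it fails in the fifth. Integrating gives
$$J(I^*,S)\le J(I^*,S^*)+\beta(\mathcal C(S)-\epsilon)\le J(I^*,S^*)$$
for all $S\in\mathcal S_\epsilon$, which proves the claim.

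Without ambiguity, the DM buys the layer $[1-t_0,1-t_1]$. With ambiguity, she adds a band above it on which marginal coverage falls linearly to zero. For example, $a=0.1$, $\omega=0.5$, $\theta=0.2$ and $\epsilon=2.88\times10^{-4}$ give $d=0.06$. The layer is then $[1/6,3/4]$, and the band is $[3/4,9/10]$.

## 5 Concluding remarks and future research

Concavity is not needed to find the worst-case distribution. It matters for the existence of a saddle point, and Theorem 3.3 gives the exact extent to which it can be relaxed when all radii and prices are allowed. For bounded losses, the remaining cases can be solved to any accuracy by linear programming.

Two questions remain. The condition $\Delta_{\beta^*}=0$ is only shown to be sufficient, and an exact criterion for a single instance would be useful. Also, Theorem 3.6 uses distortions with many jumps, so it does not exclude closed forms at all radii for a fixed family such as GlueVaR.

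## References

Asimit, A. V., Bignozzi, V., Cheung, K. C., Hu, J., and Kim, E.-S. (2017). Robust and Pareto optimality of insurance contracts. *European Journal of Operational Research*, 262:720–732.

Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics*, 61:70–75.

Behnezhad, S., Dehghani, S., Derakhshan, M., HajiAghayi, M., and Seddighin, S. (2017). Faster and simpler algorithm for optimal strategies of Blotto game. *Proceedings of the 31st AAAI Conference on Artificial Intelligence*.

Belles-Sampera, J., Guillén, M., and Santolino, M. (2014). Beyond value-at-risk: GlueVaR distortion risk measures. *Risk Analysis*, 34:121–134.

Birghila, C. and Pflug, G. C. (2019). Optimal XL-insurance under Wasserstein-type ambiguity. *Insurance: Mathematics and Economics*, 88:30–43.

Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44:565–600.

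Boonen, T. J. and Jiang, W. (2024). Robust insurance design with distortion risk measures. *European Journal of Operational Research*, 316.

Boonen, T. J. and Jiang, W. (2025). Distributionally robust insurance under the Wasserstein distance. *Insurance: Mathematics and Economics*, 120.

Cai, J., Liu, F., and Yin, M. (2024). Worst-case risk measures of stop-loss and limited loss random variables under distribution uncertainty with applications to robust reinsurance. *European Journal of Operational Research*, 318.

Debreu, G. and Koopmans, T. C. (1982). Additively decomposed quasiconvex functions. *Mathematical Programming*, 24:1–38.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468.

Jiang, W., Zhang, Q., and Zhang, Y. (2026). Distributionally robust insurance under Bregman-Wasserstein divergence. arXiv:2604.27837.

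Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum.

Liu, F., Mao, T., Wang, R., and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research*, 47.

Liu, H. and Mao, T. (2022). Distributionally robust reinsurance with Value-at-Risk and Conditional Value-at-Risk. *Insurance: Mathematics and Economics*, 107:393–417.

Liu, P., Vanduffel, S., and Bernard, C. (2026). Robust distortion riskmetrics over Bregman–Wasserstein balls and their intersections. arXiv:2611.04021.

Liu, Y., Wang, Q., and Wang, Y. (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

Martin, R. K., Rardin, R. L., and Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138.

Prelec, D. (1998). The probability weighting function. *Econometrica*, 66:497–527.

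Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321.

Zhuang, S. C., Weng, C., Tan, K. S., and Assa, H. (2016). Marginal indemnification function formulation for optimal reinsurance. *Insurance: Mathematics and Economics*, 67:65–76.

## A Two auxiliary lemmas

We use the following case of the minimax theorem (Fan, 1953). Let $F$ be a real function on a product of two compact intervals, continuous and convex in $r$ and concave in $y$. Then $\inf_r\sup_yF=\sup_y\inf_rF$.

**Lemma A.1.** *Fix $x$ and $\beta$. Let $D'\subseteq D_x$ be a compact interval that contains a maximizer of $rg-\beta c(x,\cdot)$ over $D_x$ for each $r\in[0,1]$. Suppose that, on $D'$, the function $c(x,\cdot)$ is strictly increasing and $g$ is a concave function of it. Then $\Delta_\beta(x)=0$.*

*Proof.* On $D'$, the function $(1-r)k(x)+rg(s)-\beta c(x,s)$ is affine in $r$ and concave in $y=c(x,s)$. Its minimum over $r$ is $H_\beta(x,s)$. The minimax theorem gives $\min_r\psi_\beta(x,r)=\max_{D'}H_\beta(x,\cdot)\le h_\beta(x)$. □

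The next lemma is a variant, for ordered arguments, of a result of Debreu and Koopmans (1982). They show that in a quasiconvex sum of nonconstant functions of separate variables, at most one summand is nonconvex.

**Lemma A.2.** *Let $y_0<1$, and let $f:[y_0,1]\to\mathbb R$ be increasing and left-continuous, with $f(y)>f(y_0)$ for $y>y_0$. Suppose that $\lambda f(u)+(1-\lambda)f(v)$ is quasiconvex on $\{y_0\le v\le u\le1\}$ for every $\lambda\in(0,1)$. Then $f$ is constant on $(y_0,1]$ or convex.*

*Proof.* Call an interval $A=[a_1,a_2]$ *active* if $f(a_1)<f(a_2)$, and in that case put
$$\phi_A(t)=\frac{f(a_1+t(a_2-a_1))-f(a_1)}{f(a_2)-f(a_1)}.$$
Let $A$ and $B=[b_1,b_2]$ be active with $b_2\le a_1$. Choose $\lambda$ so that the sum has the same value at $(a_1,b_2)$ and $(a_2,b_1)$. Quasiconvexity along the segment between these points gives
$$\phi_A(t)+\phi_B(1-t)\le1,\qquad t\in[0,1].\tag{A.1}$$
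By symmetry, (A.1) holds for any two active intervals with disjoint interiors.

*Case 1: $f(y+)>f(y)$ for some $y<1$.* For $B=[y,y+\eta]$ and $t<1$, we have $\phi_B(1-t)\to1$ as $\eta\downarrow0$. An active $A$ inside $[y_0,y]$ or $(y,1]$ would then have $\phi_A=0$ on $[0,1)$, contradicting left-continuity. So $f$ is constant on each of these two sets. This forces $y=y_0$, and $f$ is constant on $(y_0,1]$.

*Case 2: $f$ is continuous.* If $f$ is not convex, continuity gives an active $A$ with $a_1>y_0$ and $\phi_A(1/2)=1/2+\delta$ for some $\delta>0$. By (A.1), $\phi_B(1/2)\le1/2-\delta$ for every active $B\subseteq[y_0,a_1]$. Thus $f$ is midpoint convex, and hence convex, on $[y_0,a_1]$. It is not constant there, so it has a positive derivative at some interior point. For intervals $B$ centred at that point and shrinking to it, $\phi_B(1/2)\to1/2$. This is a contradiction. □

## B Proofs of the main results

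### Proof of Lemma 3.1

Let $q(u)$ be the length of the interval $\{x\in[0,M):S(x)>u\}$. Then $q\ge b$, and Tonelli's theorem gives
$$\mathcal C(S)=\int_0^1\int_{b(u)}^{q(u)}p\,(x-b(u))^{p-1}\,dx\,du=\int_0^1(q(u)-b(u))^p\,du.$$
If $S=S_P$, then $q(u)=F_P^{-1}(1-u)$, which proves the identity. If $\mathcal C(S)<\infty$, then $q$ is finite almost everywhere. So $S$ is a survival function also when $M=\infty$, and the second assertion follows. □

### Proof of Lemma 3.2

Let $g^+\ge g$ be the right-continuous version, and fix $S\in\mathcal S_\epsilon$. Put $T_n=S(\cdot+1/n)\vee S_{\mathbb B}$. With $q$ as above,
$$\mathcal C(T_n)=\int_0^1(q-b-1/n)_+^p\,du<\epsilon.$$
Let $S_n=(T_n+\delta_n\mathbb 1_{[0,n\wedge M)})\wedge1$. Since $\mathcal C(S_n)\le\mathcal C(T_n)+\delta_nn^p$, we can choose $\delta_n>0$ with $S_n\in\mathcal S_\epsilon$.

For $x<n\wedge M$, we have $g(S_n(x))\ge g^+(S(x+1/n))$. The right-hand side tends to $g^+(S(x))$ outside a countable set, because $g^+\circ S$ is monotone. Fatou's lemma, applied to (2.1) and (2.2), shows that the suprema under $g$ are at least those under $g^+$. The reverse inequalities follow from $g\le g^+$. □

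### Proof of Theorem 3.1

*Step 1: the maximizers decrease in $x$.* Let $x<x'$ and $s<s'$. The difference $g(s')\wedge y-g(s)\wedge y$ increases in $y$, the function $k$ decreases, and $w$ increases in $x$. Hence
$$H_\beta(x',s')-H_\beta(x',s)\le H_\beta(x,s')-H_\beta(x,s).\tag{B.1}$$
Suppose that $s$ is a maximizer at $x$ and $s'>s$ is a maximizer at $x'$. Both lie in $D_x\subseteq D_{x'}$. The left side of (B.1) is then nonnegative and the right side is nonpositive. So both points are maximizers at both $x$ and $x'$. It follows that $S_\beta^-$ and $S_\beta^+$ are decreasing, and that $h_\beta$ is measurable.

If $p>1$ and $\beta>0$, then (B.1) is strict for $s,s'\in D_x$. Thus $S_\beta^+(x')\le S_\beta^-(x)$ whenever $x<x'$. Consequently, $S_\beta^+=S_\beta^-$ at every positive continuity point of $S_\beta^-$.

*Step 2: the multiplier.* We have $0\le h_\beta\le k$, and $\beta\mapsto h_\beta(x)$ is convex and Lipschitz. By dominated convergence, $\Phi$ is continuous. It is also convex and at least $\beta\epsilon$, so it has a minimizer $\beta^*$.

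For $\beta>0$, the inequality $h_\beta\ge0$ gives $c(x,S_\beta^\pm(x))\le k(x)/\beta$. Using $S_\beta^-$ as a competitor at $\beta^*$, we obtain
$$0\ge\Phi(\beta^*)-\Phi(\beta)\ge(\beta-\beta^*)\big(\mathcal C(S_\beta^-)-\epsilon\big).$$
Thus $\mathcal C(S_\beta^-)\le\epsilon$ for $\beta>\beta^*$, and $\mathcal C(S_\beta^-)\ge\epsilon$ for $0<\beta<\beta^*$.

By upper semicontinuity, every limit point of $S_\beta^-(x)$ as $\beta\to\beta^*$ maximizes $H_{\beta^*}(x,\cdot)$. Letting $\beta\downarrow\beta^*$, Fatou's lemma gives $\mathcal C(S_{\beta^*}^-)\le\epsilon$. If $\beta^*>0$, let $\beta\uparrow\beta^*$. The reverse Fatou lemma, with majorant $2k/\beta^*$, gives $\epsilon\le\mathcal C(S_{\beta^*}^+)<\infty$.

*Step 3: optimality.* The function (3.1) is decreasing for every $z$. If $\beta^*>0$, its cost varies continuously from $\mathcal C(S_{\beta^*}^-)$ to $\mathcal C(S_{\beta^*}^+)$ as $z$ runs over $[0,M]$, so some $z$ gives cost $\epsilon$. If $\beta^*=0$, take $z=0$. In both cases $S^*\in\mathcal S_\epsilon$ by Lemma 3.1.

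For every $S\in\mathcal S_\epsilon$,
$$\int_0^Mg(S)\wedge k\,dx\le\beta^*\epsilon+\int_0^MH_{\beta^*}(x,S(x))\,dx\le\Phi(\beta^*),$$
and both inequalities are equalities for $S^*$. Any other solution must also maximize $H_{\beta^*}(x,\cdot)$ almost everywhere. Uniqueness therefore follows from Step 1. □

### Proof of Theorem 3.2

By right-continuity of $g$, the maximum defining $\psi_\beta$ equals the supremum over rational $s\in D_x$. So $\psi_\beta$ is measurable in $x$. By convexity, $r^*(x)\le t$ exactly when $\psi_{\beta^*}(x,t)\le\psi_{\beta^*}(x,t')$ for all rational $t'\in[t,1]$. Hence $r^*$ is measurable and $I^*\in\mathcal I$.

For $S\in\mathcal S_\epsilon$, the definition of $\psi$ gives
$$J(I^*,S)\le\beta^*\mathcal C(S)+\int_0^M\psi_{\beta^*}(x,r^*(x))\,dx\le\Phi(\beta^*)+\int_0^M\Delta_{\beta^*}\,dx.$$
Since $\Phi(\beta^*)=\underline V$, this proves the bounds. If the last integral vanishes, then $J(I^*,S)\le\underline V\le J(I,S^*)$ for all $I$ and $S$, so the pair is a saddle point.

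Fix $x$ with $\Delta_{\beta^*}(x)=0$, and write $s^*=S^*(x)$. For every $r$,
$$\psi_{\beta^*}(x,r)\ge(1-r)k(x)+rg(s^*)-\beta^*c(x,s^*)\ge h_{\beta^*}(x).$$
The minimizers $r$ are those for which both inequalities are equalities. The second equality forces $r=0$ if $g(s^*)>k(x)$, and $r=1$ if $g(s^*)<k(x)$.

If $g(s^*)=k(x)$, only the first equality matters. It says that
$$r\,[k(x)-g(s)]\ge\beta^*[c(x,s^*)-c(x,s)]\qquad\text{for all }s\in D_x.$$
This system has a solution in $[0,1]$. Its lower bounds on $r$ come from the points with $g(s)<k(x)$, and they are nonnegative. Its smallest solution is therefore the supremum in (3.3). Finally, (3.4) is the first-order condition for the interior maximizer $s^*$ of $r^*(x)g-\beta^*c(x,\cdot)$. □

### Proof of Theorem 3.3

*Sufficiency of (i).* Let $x<M$ not be an atom of $\mathbb B$. Then $D_x\subseteq[s_0,1]$. For almost every $u>S_{\mathbb B}(x)$,
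$$\frac{\Lambda'(u)}{w(x,u)}=\begin{cases}\dfrac1p\Big(1+\dfrac{M-x}{x-b(u)}\Big)^{p-1},&M<\infty,\\[3mm]\dfrac1{w(x,u)},&M=\infty.\end{cases}$$
Both expressions decrease in $u$, so $\Lambda$ is a concave function of $c(x,\cdot)$ on $D_x$. Since $g\circ\Lambda^{-1}$ is increasing and concave, the same holds for $g$. Lemma A.1 with $D'=D_x$ gives $\Delta_{\beta^*}(x)=0$, and Theorem 3.2 applies.

*Sufficiency of (ii).* We have $\mathcal C(\bar S)=\int_0^vc(x,\alpha)\,dx\le\epsilon$. If $S\in\mathcal S_\epsilon$ and $S(x)\ge\alpha$, then $x\le v$. Moreover, $g=g(s_0)$ on $[s_0,\alpha)$. Hence $g(S)\le g(\bar S)$ almost everywhere for every $S\in\mathcal S_\epsilon$. So $\bar S$ is a worst case for every contract, and any best reply to it completes a saddle point.

*Necessity.* Suppose that $V=\underline V$ for all $\epsilon>0$ and all $\mathbb Q$ with at most four atoms, and that (ii) fails. Then $y_0=g(s_0)<1$. For $y\in[y_0,1]$, put
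$$\tau(y)=\min\{s\in[s_0,1]:g(s)\ge y\},\qquad f(y)=\Lambda(\tau(y)).$$
The function $f$ is increasing and left-continuous, and $f(y)>f(y_0)=0$ for $y>y_0$. We verify the remaining hypothesis of Lemma A.2.

Fix $\lambda\in(0,1)$ and a bounded interval $[a,a+\delta)\subseteq[0,M)$. For $y_0\le v\le u\le1$, let
$$k_{u,v}=\mathbb 1_{[0,a)}+u\,\mathbb 1_{[a,a+\lambda\delta)}+v\,\mathbb 1_{[a+\lambda\delta,a+\delta)}.$$
This equals $(1+\theta)S_{\mathbb Q}$ for a $\mathbb Q$ with at most four atoms. The smallest $S\ge S_{\mathbb B}$ with $g(S)\ge k_{u,v}$ equals $S_{\mathbb B}\vee\tau(k_{u,v})$ on $[0,a+\delta)$ and $S_{\mathbb B}$ afterwards. Call it $S_{u,v}$. Its cost is
$$K(u,v)=\int_0^{a+\delta}c\big(x,\tau(k_{u,v}(x))\big)\,dx<\infty.$$

We claim that $K$ is quasiconvex. Let $(u,v)=t(u_1,v_1)+(1-t)(u_2,v_2)$ with $t\in[0,1]$. Consider the instance with $k=k_{u,v}$ and any $\epsilon>K(u_1,v_1)\vee K(u_2,v_2)$. Since $tg(S_{u_1,v_1})+(1-t)g(S_{u_2,v_2})\ge k$, every contract satisfies
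$$\overline J(I)\ge tJ(I,S_{u_1,v_1})+(1-t)J(I,S_{u_2,v_2})\ge\int_0^Mk\,dx.$$
Thus $\underline V=V=\int_0^Mk\,dx$. By Theorem 3.1, some $S^*\in\mathcal S_\epsilon$ attains this value, so $g(S^*)\ge k$ almost everywhere. Hence $K(u,v)\le\mathcal C(S^*)\le\epsilon$, which proves the claim.

Now subtract from $K$ the constant $\int_0^ac(x,\tau(1))\,dx$, and rescale as follows.

- If $M<\infty$, then $c(x,s)\to p\Lambda(s)$ as $x\uparrow M$, for $s\ge s_0$. Take $a=M-\delta$, divide by $p\delta$, and let $\delta\downarrow0$.
- If $M=\infty$, then $c(x,s)/(px^{p-1})\to s$ as $x\to\infty$. Take $\delta=1$, divide by $pa^{p-1}$, and let $a\to\infty$.

In both cases the pointwise limit is $\lambda f(u)+(1-\lambda)f(v)$, which is therefore quasiconvex.

If $f$ were constant on $(y_0,1]$, then $g$ would equal $y_0$ on $[s_0,\tau(1))$ and 1 afterwards, and (ii) would hold. So $f$ is convex by Lemma A.2. For $t\in[0,\Lambda(1)]$ and $y\in[y_0,1]$, we have $g(\Lambda^{-1}(t))\ge y$ if and only if $t\ge f(y)$. These pairs $(t,y)$ form a convex set, which proves (i). □

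### Proof of Theorem 3.4

Let $L$ bound the benchmark density. Then $S_{\mathbb B}$ is an $L$-Lipschitz decreasing bijection from $[0,M]$ onto $[0,1]$, with continuous inverse $b$. Hence $b(u)-b(u')\ge(u'-u)/L$ for $u<u'$, and
$$c(x,s)\ge L^{1-p}(s-S_{\mathbb B}(x))^p\quad\text{on }D_x.$$
For $\beta>0$, every maximizer $s$ of $H_\beta(x,\cdot)$ or of $rg-\beta c(x,\cdot)$ satisfies $\beta c(x,s)\le1$. It therefore lies in
$$[S_{\mathbb B}(x),t_\beta(x)],\qquad t_\beta(x)=\big(S_{\mathbb B}(x)+(L^{p-1}/\beta)^{1/p}\big)\wedge1.\tag{B.2}$$

*Step 1: there is a $\beta_0>0$ with $\Delta_\beta\equiv0$ for all $\beta\ge\beta_0$.* Otherwise there are $\beta_n\to\infty$ and $x_n\to\bar x$ with $\Delta_{\beta_n}(x_n)>0$. Write $t_n=t_{\beta_n}(x_n)$.

If $g(S_{\mathbb B}(x_n))\ge k(x_n)$, then $\psi_{\beta_n}(x_n,0)=k(x_n)=h_{\beta_n}(x_n)$. If $g(t_n)\le k(x_n)$, then $\psi_{\beta_n}(x_n,1)=h_{\beta_n}(x_n)$ by (B.2). Both are excluded, so
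$$g(S_{\mathbb B}(x_n))<k(x_n)<g(t_n).$$
Passing to the limit shows that $\bar s=S_{\mathbb B}(\bar x)\in Z$. The intervals $D_n'=[S_{\mathbb B}(x_n),t_n]$ converge to $\{\bar s\}$.

If $g$ is concave near $\bar s$, then for large $n$ it is a concave function of $c(x_n,\cdot)$ on $D_n'$, because $c(x_n,\cdot)$ is convex and strictly increasing. Otherwise $\log g'$ is Lipschitz near $\bar s$. For $S_{\mathbb B}(x_n)<u<u'\le t_n$,
$$\log\frac{w(x_n,u')}{w(x_n,u)}\ge(p-1)\,\frac{b(u)-b(u')}{x_n-b(u')}\ge\frac{(p-1)(u'-u)}{L\,(x_n-b(t_n))}.$$
Since $x_n-b(t_n)\to0$, the ratio $g'/w(x_n,\cdot)$ decreases on the interior of $D_n'$ for large $n$. So $g$ is again a concave function of $c(x_n,\cdot)$ there. In both cases Lemma A.1 gives $\Delta_{\beta_n}(x_n)=0$, a contradiction.

*Step 2: the multiplier for small $\epsilon$.* Let
$$V_0=\int_0^Mg(S_{\mathbb B})\wedge k\,dx,\qquad G=\int_0^Mk\wedge1\,dx-V_0\ge0.$$
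If $G=0$, then $\Phi(\beta)=\beta\epsilon+V_0$. So $\beta^*=0$, and $\Delta_0=0$ finishes the proof.

Suppose that $G>0$. For $t\in[0,1]$, let $T_t$ be the survival function of $(1-t)X+tM$ under $\mathbb B$. Then $T_t\ge S_{\mathbb B}$ and $\mathcal C(T_t)\le t^pM^p$. For $y\in(0,1)$, let $\nu_t(y)$ and $\nu(y)$ be the lengths of the initial intervals $\{g(T_t)>y\}$ and $\{k>y\}$ of $[0,M)$. Since $\nu_t=(1-t)\nu_0+tM$, the function
$$t\longmapsto\int_0^Mg(T_t)\wedge k\,dx=\int_0^1\nu_t(y)\wedge\nu(y)\,dy$$
is concave. It equals $V_0$ at 0 and $V_0+G$ at 1. As $p>1$, a sufficiently small $t>0$ gives
$$\int_0^Mh_{\beta_0}\,dx\ge V_0+tG-\beta_0t^pM^p>V_0.$$

For every $\epsilon$ and every $\beta\le\beta_0$, we have $\Phi(\beta)\ge\int_0^Mh_{\beta_0}\,dx$. On the other hand, (B.2) and right-continuity of $g$ give $\int_0^Mh_\beta\,dx\to V_0$ as $\beta\to\infty$. Hence $\min\Phi\to V_0$ as $\epsilon\downarrow0$. So $\beta^*>\beta_0$ for all small $\epsilon$, and Step 1 and Theorem 3.2 apply. □

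### Proof of Theorem 3.5

Call an integer sequence $n\ge i_1\ge\dots\ge i_n\ge0$ *admissible* if $\sum_jm_{j,i_j}\le n^2$. Note that $m_{j0}=0$.

Fix $r$. By induction, downwards in $j$ and upwards in $i$, the least feasible $U_{j,i,e}$ is the maximum of $\ell\sum_{t\ge j}r_ti_t/n$ over $i\ge i_j\ge\dots\ge i_n\ge0$ with $\sum_{t\ge j}m_{t,i_t}\le e$. Therefore
$$V_n=\min_{r\in[0,1]^n}\ \max_{(i_j)\text{ admissible}}\ \ell\sum_{j=1}^n\Big\{r_j\frac{i_j}n+(1-r_j)k_j\Big\}.\tag{B.3}$$

*Lower bound.* Given $I\in\mathcal I$, let $r_j$ be the average of $1-I'$ on $E_j$. For an admissible sequence, the function $S$ equal to $S_{\mathbb B}\vee\sigma_{i_j}$ on $E_j$ belongs to $\mathcal S_\epsilon$. On $E_j$ we have $g(S)\ge i_j/n$ and $k\ge k_j$. So $J(I,S)$ is at least the expression in (B.3), and $V\ge V_n$.

*Upper bound.* Let $S=S_P\in\mathcal S_\epsilon$, and let $T$ be the survival function with quantile function $(1-1/n)F_P^{-1}+F_{\mathbb B}^{-1}/n$. Then
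$$T\ge S_{\mathbb B},\qquad\mathcal C(T)\le(1-1/n)\epsilon,\qquad T(x)\ge S(x+\ell).$$
Put $i_j=\lfloor n\,g(T(j\ell))\rfloor$. This sequence decreases, and $\sigma_{i_j}\le T$ on $E_j$. It is admissible because
$$\sum_jm_{j,i_j}\le n+n^2\,\mathcal C(T)/\epsilon\le n^2.$$
For $x\in E_j$ we have $T(j\ell)\ge S(x+2\ell)$, and so
$$g(S(x))\le\frac{i_j}n+\frac1n+\big[g(S(x))-g(S(x+2\ell))\big].$$
The bracket is nonnegative, and its integral over $[0,M)$ is at most $2\ell$. Also $\sum_j\int_{E_j}(k-k_j)\,dx\le(1+\theta)\ell$, since $k$ decreases. By (B.3),
$$J(I_n,S)\le V_n+3\ell+(1+\theta)\ell.$$

*Limit points.* Integration by parts in (2.1) gives $|J(I,S)-J(\tilde I,S)|\le(2+\theta)\|I-\tilde I\|_\infty$, so $\overline J$ is continuous. The set $\mathcal I$ is compact by the Arzelà–Ascoli theorem, and $\overline J(I_n)\to V$. The last assertion follows. □

### Proof of Theorem 3.6

We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $a_1,\dots,a_n$ with sum $A$, it asks whether some subset has sum $A/2$.

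Put $\mu_i=a_i/A$ and $t_i=\sum_{j\ge i}\mu_j$, with $t_{n+1}=0$, and write $\mu(N)=\sum_{i\in N}\mu_i$. Let $x_i=(i-1)(A+2)$, $M=x_n+1$, $\epsilon=1/2$ and $\theta=0$. The benchmark puts mass $\mu_i$ at $x_i$, and $\mathbb Q$ is uniform on the $2n$ points $x_i$ and $x_i+1$. The distortion is
$$g(s)=\frac1n\,\#\{i\le n:t_i\le s\}.$$
These data have polynomial length. On $[x_i,x_i+A+2)\cap[0,M)$,
$$S_{\mathbb B}=t_{i+1},\qquad g(S_{\mathbb B})=\frac{n-i}n,\qquad k=\frac{n-i}n+\frac1{2n}\mathbb 1_{[x_i,x_i+1)}.$$
Full insurance has worst-case risk $\int_0^Mk\,dx$.

*Case 1: $\mu(N)=1/2$ for some $N$.* Let $S_N$ be obtained from the benchmark by moving the atoms $x_i$, $i\in N$, to $x_i+1$. Define $S_{N^c}$ likewise. Both have cost $1/2$, and $g(S_N)+g(S_{N^c})=2k$. Averaging (2.1) over the two gives $\overline J(I)\ge\int_0^Mk\,dx$ for every $I$. So full insurance is optimal.

*Case 2: there is no such $N$.* Let $\eta=1/(3pA)$ and $z_i=x_i+1-\eta$. Define $I$ by
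$$1-I'=\sum_i\mu_i\mathbb 1_{[z_i,x_i+1)}.$$
Fix $S\in\mathcal S_\epsilon$, and let $N=\{i:S(z_i)\ge t_i\}$.

For $i\ge2$, the inequality $S(z_i)\ge t_{i-1}$ would cost at least $\mu_{i-1}(A+2)^p>1$, so it is impossible. Hence, for every $i$, on $[z_i,x_i+1)$ we have $g(S)-k\le1/(2n)$ if $i\in N$, and $g(S)-k=-1/(2n)$ otherwise.

Each atom indexed by $N$ is moved by at least $1-\eta$ under the quantile coupling. Therefore
$$\frac12\ge(1-\eta)^p\mu(N)\ge\Big(1-\frac1{3A}\Big)\mu(N).$$
Since $(1-\frac1{3A})(1+\frac1A)>1$, this gives $2A\mu(N)<A+1$. The number $2A\mu(N)$ is an integer different from $A$, so it is at most $A-1$. It follows that
$$J(I,S)-\int_0^Mk\,dx\le\frac\eta{2n}\,\big(2\mu(N)-1\big)\le-\frac1{6pnA^2}.$$
So full insurance is not optimal.

The two cases prove NP-hardness. They are also distinguished by any approximation of $V$ with error below $1/(12pnA^2)$, and $\log(12pnA^2)$ is polynomial in the input length. This proves the second assertion. □
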